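# Approximately Extending Mechanisms: Polynomial Rates with Lotteries, Uncomputable Optima Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominant-strategy mechanism for several agents that is designed on a grid need not extend to the valuations between the grid points. We ask how fine the grid must be for an approximate extension to exist. For every fixed convex set of allocations, such as the lotteries over a finite set, polynomially many grid points suffice to preserve the designer's expected objective up to a given error. For deterministic mechanisms no computable bound suffices in general. We exhibit four additive agents with independent uniform values, a finite set of allocations (without free disposal), and a rational piecewise-constant objective whose optimal value is an *uncomputable real number*. For a related environment with five agents and correlated values, no algorithm approximates the optimal deterministic revenue to a prescribed accuracy.

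## 1 Introduction

A designer who faces a continuum of valuations replaces it with a fine grid and computes the best incentive-compatible mechanism there. What has she learned about the original problem?

With one agent, she has nearly solved it. Every valuation can be offered the menu that was found on the grid. This is the *keep-the-menu* extension, one of the two extreme extensions identified by Hart and Nisan (2026).

With two agents there is a difficulty. Suppose that agent 1 can get good $A$, good $B$, or nothing, and that agent 2 gets a good of his own exactly when agent 1 gets $A$. If agent 2 reports a low value, agent 1 is offered $A$ for $10$. If he reports a high value, agent 1 is offered either good for $10$. Four valuations of agent 1 choose as follows.

| values of $(A,B)$ | agent 2 is low | agent 2 is high |
|---|---|---|
| $(9,0)$ | nothing | nothing |
| $(11,0)$ | $A$ | $A$ |
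| $(0,11)$ | nothing | $B$ |
| $(0,19)$ | nothing | $B$ |

Agent 2 cannot affect what he gets, so this is incentive compatible. Now add the valuation $(20,25)$. Any prices that support the table, measured relative to the price of nothing, put $A$ between $9$ and $11$. They put $B$ at $19$ or more in the low column, and at $11$ or less in the high column. The new valuation therefore takes $A$ in the low column and $B$ in the high one. Thus agent 2 gets his good only when his value is low, which no payments can support.

Failures of this kind were discovered by Lundy and Fu (2020), who showed that they can occur even with lotteries. One may still hope that on a fine grid they are a small rounding effect, so that *some* mechanism on the continuum does almost as well as the grid mechanism.

We show that with lotteries this hope is justified in every fixed environment: the error falls polynomially in the mesh. Without lotteries, there need be no computable bound on the required mesh. The fault is not with grids, since *no* algorithm finds the optimal value. In one fixed problem with four agents, that value encodes the halting problem.

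Earlier hardness results concern running time. With finitely many types, deterministic design is NP-hard while randomized design is a linear program (Conitzer and Sandholm 2002). A similar contrast holds for revenue from correlated bidders (Papadimitriou and Pierrakos 2011; Dobzinski, Fu, and Kleinberg 2015). Optimal mechanisms for one buyer and many goods are #P-hard to find (Daskalakis, Deckelbaum, and Tzamos 2014). The hard instances in these papers can all be solved given enough time. We know of no earlier result showing that an optimal value in this finite-dimensional model cannot be computed at all.

## 2 Setup

There are $n$ quasi-linear agents. Agent $i$ has an additive valuation $x_i\in\mathbb R^{k_i}$ over $k_i$ goods, and $K:=\sum_i k_i$. The *set of allocations* is a nonempty compact set $\Gamma\subseteq[0,1]^K$. Deterministic mechanisms correspond to $\Gamma\subseteq\{0,1\}^K$. Allowing lotteries, with risk-neutral agents, replaces $\Gamma$ with its convex hull.

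Let $D=\prod_iD_i$ be a domain of valuations. A function $q:D\to\Gamma$ is *implementable* if some $s:D\to\mathbb R^n$ makes it dominant-strategy incentive compatible (IC):
$$q_i(x)\cdot x_i-s_i(x)\ge q_i(\tilde x_i,x_{-i})\cdot x_i-s_i(\tilde x_i,x_{-i})\quad\text{for all } i,\ x\in D,\ \tilde x_i\in D_i .$$
Adding two of these inequalities gives
$$\big(q_i(\tilde x_i,x_{-i})-q_i(x)\big)\cdot(\tilde x_i-x_i)\ge0. \tag{1}$$
Implementability is preserved by the substitutions $x_i\mapsto\alpha_ix_i+\tau_i$ with $\alpha_i>0$: use the payments $(s_i-q_i\cdot\tau_i)/\alpha_i$.

Our full domain is $T:=[0,1]^K$. A *mechanism* is a Borel IC pair $\mu=(q,s)$ in which the zero valuation pays zero. It is then individually rational, and $0\le s_i\le k_i$. This normalization does not lower the revenue attainable by individually rational mechanisms.

We use two standard facts (Rochet 1987). First, every implementable Borel $q$ on $T$ is the allocation function of a mechanism, in which agent $i$ has payoff $\int_0^1q_i(tx_i,x_{-i})\cdot x_i\,dt$. Second, for $b=(b_1,\dots,b_n)$ write
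$$\nabla b:=(\nabla_{x_1}b_1,\dots,\nabla_{x_n}b_n).$$
If $b$ is smooth, each $b_i$ is convex in $x_i$, and $\nabla b\in\Gamma$ on $T$, then
$$q=\nabla b,\qquad s_i(x)=q_i(x)\cdot x_i-b_i(x)+b_i(0,x_{-i}) \tag{2}$$
is a mechanism.

A *step function* on $T$ takes rational values and is constant on each cell cut out by finitely many rational hyperplanes. If it uses $h$ hyperplanes, put $[\psi]:=(h+1)\|\psi\|_\infty$. An *objective* is a step function $\psi:T\to\mathbb Q^{K+n}$, and its *optimal value* is
$$\operatorname{Val}(\Gamma,\psi):=\sup_\mu\int_T\psi(x)\cdot\mu(x)\,dx ,$$
where $\mu$ ranges over the mechanisms on $T$. The optimal revenue $\operatorname{Rev}(\Gamma,f)$ from a step density $f$ is the case in which $\psi$ gives weight $f$ to each payment and no weight to the allocation.

A real number is *computable* if some algorithm, given a rational $\varepsilon>0$, returns a rational within $\varepsilon$ of it.

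## 3 Extensions from a Grid

Let $D^L:=\{0,1/L,\dots,(L-1)/L\}^K$, and let $r:T\to D^L$ round down to the grid. The *grid value* is
$$\operatorname{Val}_L(\Gamma,\psi):=\max_{\mu_0}\int_T\psi(x)\cdot\mu_0(r(x))\,dx ,$$
where $\mu_0=(q_0,s_0)$ ranges over the mechanisms on $D^L$. In this section the constants in $O(\cdot)$ depend only on $K$.

The grid value is never much too low:
$$\operatorname{Val}_L(\Gamma,\psi)\ge\operatorname{Val}(\Gamma,\psi)-O([\psi]/L). \tag{3}$$
Indeed, take a mechanism $\mu$ on $T$ and a uniform $\tau\in[0,1/L)^K$. After its payments are adjusted by $O(1/L)$, the map $x\mapsto\mu(x+\tau)$ is a mechanism on $D^L$. Its expected value is $\int\bar\psi\cdot\mu+O([\psi]/L)$, where $\bar\psi$ averages $\psi$ over each grid cell. Finally, $\bar\psi=\psi$ except on the cells that meet a hyperplane of $\psi$.

For the other direction we must start from $\mu_0$. Give each agent his keep-the-menu payoff against the rounded reports of the others:
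$$u_i(x):=\max_{t\in D_i^L}\big(q_{0,i}(t,r(x_{-i}))\cdot x_i-s_{0,i}(t,r(x_{-i}))\big).$$
This function is defined and convex for all $x_i\in\mathbb R^{k_i}$, and vanishes at $x_i=0$. By IC on the grid, for $x\in T$ we have
$$0\le u_i(x)-\big(q_{0,i}(r(x))\cdot x_i-s_{0,i}(r(x))\big)\le K/L. \tag{4}$$

Let $c$ be a coordinate of agent $i$, and let $\partial_c$ denote the right derivative. By (4) and convexity, for every $h>0$,
$$\partial_cu_i(x-he_c)-\frac K{Lh}\le q_{0,c}(r(x))\le\partial_cu_i(x+he_c)+\frac K{Lh}.$$
The function $\partial_cu_i$ is nondecreasing in $x_c$ and has values in $[0,1]$. Hence $\int_T|q_{0,c}\circ r-\partial_cu_i|\le2h+K/(Lh)$, and $h=L^{-1/2}$ gives
$$\|\nabla u-q_0\circ r\|_{L^1(T)}=O(L^{-1/2}). \tag{5}$$
For one agent this solves the problem, because $\nabla u\in\Gamma$ wherever it is defined. For several agents, the separately chosen allocations need not be jointly feasible.

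We will also use local averages. Fix a random vector $Z$ whose density is smooth and compactly supported in the interior of $T$. For $0<\theta\le1$ put
$$\mathcal A_\theta h(x):=\mathbb E\,h\big((1-\theta)x+\theta Z\big).$$
For every bounded Borel $h$ and step function $\psi$,
$$\int_T\psi\cdot(\mathcal A_\theta h-h)=O\big(\theta[\psi]\|h\|_\infty\big). \tag{6}$$
To see this, fix $Z$. The substitution has Jacobian $1-O(\theta)$, and its image misses a volume $O(\theta)$ of $T$. It changes $\psi$ only within distance $O(\theta)$ of its hyperplanes.

## 4 Main Results

**Theorem 1 (deterministic mechanisms).**

**(i)** *There are a set $\Gamma\subseteq\{0,1\}^K$ for four agents and an objective $\psi$, with no weight on payments, such that $\operatorname{Val}(\Gamma,\psi)$ is not a computable number.*

**(ii)** *There is a set $\Gamma'\subseteq\{0,1\}^{K'}$ for five agents such that no algorithm, given a positive step density $f$ and a rational $\varepsilon>0$, returns a number within $\varepsilon$ of $\operatorname{Rev}(\Gamma',f)$.*

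**Theorem 2 (lotteries).** *Let $\Gamma$ be convex. There are $M,\kappa>0$, depending only on $\Gamma$ and $(k_i)$, such that the following hold for every $L$, with $\theta:=L^{-\kappa}$.*

**(i)** *For every mechanism $\mu_0$ on $D^L$ there is a smooth mechanism $\mu$ on $T$ with $\|\mu-\mathcal A_\theta(\mu_0\circ r)\|_\infty\le M\theta$.*

**(ii)** *For every objective $\psi$, we have $|\operatorname{Val}_L(\Gamma,\psi)-\operatorname{Val}(\Gamma,\psi)|\le M[\psi]\theta$.*

If $\Gamma$ is a fixed rational polytope, then $\operatorname{Val}_L$ is the value of a linear program with polynomially many variables and constraints. So $\operatorname{Val}(\Gamma,\psi)$ can be found within $\varepsilon$ in time polynomial in $1/\varepsilon$, $[\psi]$, and the length of the description of $\psi$. This applies in particular to the convex hulls of the two sets in Theorem 1.

Without lotteries, approximate extension has no computable rate.

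**Corollary 3.** *Let $\Gamma$ be as in Theorem 1 (i), and let $L(N)\ge N$ be any computable sequence of integers. For infinitely many $N$ there is a mechanism on $D^{L(N)}$ such that $q_0\circ r$ differs from the allocation function of every mechanism on $T$ on a set of measure greater than $1/N$.*

**Proof.** Otherwise $\operatorname{Val}_{L(N)}\le\operatorname{Val}+O(1/N)$, and (3) gives the reverse bound. The rational number $\operatorname{Val}_L$ can be computed by testing each of finitely many allocation functions for implementability. Thus $\operatorname{Val}$ would be computable. ∎

## 5 Examples

Three examples introduce the ideas of the proofs.

**Example 1.** *An agent can enforce a logical clause.* An agent has valuation $x^1$ or $x^2$, and valuation $x^j$ is to receive a ticket $(j,\beta_j)$ with $\beta_j\in\{0,1\}$. Each values its own two tickets at $0$. Valuation $x^2$ values $(1,1)$ at $1$, valuation $x^1$ values $(2,0)$ at $1$, and the remaining values are $-4$. The assignment is implementable unless $\beta_1=1$ and $\beta_2=0$. Thus IC says exactly that $\beta_1\Rightarrow\beta_2$.

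**Example 2.** *A single exception can be expensive.* Two agents must always receive the same one of several labels. If label $l$ is chosen at one profile, then by (1) it is chosen wherever both agents have raised their values for $l$ relative to all other labels. This is the positive association of differences of Roberts (1979). A penalty for using $l$ on a distant box is therefore paid in full if $l$ is used even once on the original box. In this way an objective that is an integral can enforce a constraint at every point.

**Example 3.** *Averaging does not restore feasibility.* Two agents share $k$ goods, all of which must be allocated. Feasibility is the system $\nabla_{x_1}b_1+\nabla_{x_2}b_2=(1,\dots,1)$ of $k$ equations in two unknown functions. The averaged keep-the-menu payoffs solve it approximately. With free disposal one could scale them down. Here one must move from an approximate solution of the system to a nearby exact one.

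## 6 Proof

We first encode a computation in finitely many Boolean functions. We then show that four agents can enforce the constraints on these functions. Theorem 2 is proved in the Appendix.

Let $U:=[-2,2]^3$, and let $(y,z)$ be uniform on $U\times U$. A *system* consists of:

- a finite set $J$ of Boolean variables;
- two *forms* $\ell_j,\ell_j'\in\{-1,0,1\}^3$ for each $j\in J$;
- a finite set $\mathcal C$ of clauses, each a disjunction of at least two literals in distinct variables.

A *solution* is a family of Borel functions $F_j:U\times U\to\{0,1\}$ that satisfies every clause almost everywhere (a.e.), and that is everywhere monotone in the following sense:
$$\begin{aligned}\ell_j\cdot\tilde y>\ell_j\cdot y&\ \Longrightarrow\ F_j(\tilde y,z)\ge F_j(y,z),\\ \ell_j'\cdot\tilde z>\ell'_j\cdot z&\ \Longrightarrow\ F_j(y,\tilde z)\ge F_j(y,z).\end{aligned} \tag{7}$$
A zero form imposes no restriction.

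**Proposition 4.** *There are a system, Borel functions $F_j^*:\mathbb R^3\times\mathbb R^3\to\{0,1\}$, a set $J_0\subseteq J$, an index $j_0\in J$, and an integer $\Lambda\ge1$ with the following properties, where*
$$\operatorname{cost}(F):=\mathbb P[F_{j_0}=1]+\Lambda\sum_{j\in J_0}\mathbb P[F_j\ne F_j^*].$$

**(i)** *$F^*$ satisfies (7) and all the clauses everywhere. For $j\in J_0$, the function $F_j^*$ is the indicator of a rational half-space.*

**(ii)** *The number $\omega:=\operatorname{cost}(F^*)$ lies in $[0,1]$ and is not computable.*

**(iii)** *Every solution has cost at least $\omega$.*

**Proof.** *The machine.* Consider four relations on $\mathbb N=\{0,1,\dots\}$:
$$\mathsf{same}=\{(a,a)\},\quad\mathsf{up}=\{(a,a+1)\},\quad\mathsf{down}=\{(a+1,a)\},\quad\mathsf{zero}=\{(0,0)\},$$
where $a$ ranges over $\mathbb N$. A two-counter machine has finitely many states, a halting state, and finitely many rules $(\sigma,R,S,\sigma')$, with $R$ and $S$ among these relations. Such a rule leads from configuration $(\sigma,a_1,a_2)$ to $(\sigma',a_1',a_2')$ when $(a_1,a_1')\in R$ and $(a_2,a_2')\in S$.

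Let $H_\sigma\subseteq\mathbb N^2$ be the set of counter values from which state $\sigma$ leads to the halting state. Fix a machine and a state $\sigma_0$ for which $H_{\sigma_0}$ is undecidable (Minsky 1967, Chapter 14). We represent the counter value $a$ by the interval $I_a:=(2^{-a-1},2^{-a}]$.

*The variables.* A *predicate of $y$ with form $\ell$* is a pair of variables with forms $(\ell,e_1)$ and $(\ell,-e_1)$, together with two clauses saying that they are equal. In a solution, for a.e. $y$, their common value is a.e. both a nondecreasing and a nonincreasing function of $z_1$. So it is a.e. a function of $y$ alone. We use the first variable of the pair to stand for the predicate. Predicates of $z$ are defined symmetrically.

There are three kinds of variables. We list them with their intended meanings, which define $F^*$.

1. *Tests.* These are six predicates of $y$:
$$A:\ y_2-y_1>0,\qquad B:\ y_1-y_3>0,\qquad E:\ y_1+y_3-y_2>0,$$
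$$G_d:\ y_1>2^{-d}\quad(d=0,1,2).$$
Their forms are the left-hand sides. The same six predicates of $z$ are denoted $A',B',E',G'_d$. The variables of the tests make up $J_0$.

2. *Relations.* For each of the four relations $R$ and each $c\in\{1,2\}$, there is a variable $R_c^+$ with forms $(e_c,-e_c)$ and a variable $R_c^-$ with forms $(-e_c,e_c)$. They mean
$$R_c^+:\quad y_c>2^{-a-1}\text{ and }z_c\le2^{-a'}\text{ for some }(a,a')\in R,$$
$$R_c^-:\quad y_c\le2^{-a}\text{ and }z_c>2^{-a'-1}\text{ for some }(a,a')\in R.$$
Write $[R]_c$ for $R_c^+\wedge R_c^-$.

3. *States.* For each state $\sigma$ there is a predicate $P_\sigma$ of $y$ with form $0$. It means that $(y_1,y_2)\in I_{a_1}\times I_{a_2}$ for some $(a_1,a_2)\in H_\sigma$. The same predicate of $z$ is $P'_\sigma$. The index $j_0$ is that of $P_{\sigma_0}$.

*The clauses.* For each relation $R$, with least pair $(d,d')$, impose
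$$\begin{aligned}G_{d+1}\wedge\neg G'_{d'}&\Rightarrow R_1^+,\\ R_1^+\wedge A\wedge\neg A'&\Rightarrow R_2^+,\\ R_2^+\wedge B\wedge E\wedge\neg B'\wedge\neg E'&\Rightarrow R_1^+\qquad(\text{omitted for }R=\mathsf{zero}).\end{aligned} \tag{8}$$
Impose also their mirror images, obtained by exchanging primed and unprimed symbols and replacing $R^+_c$ with $R^-_c$. Finally, impose
$$\begin{aligned}{}[\mathsf{same}]_1\wedge[\mathsf{same}]_2&\Rightarrow P_{\rm halt},\\ [\mathsf{same}]_1\wedge[\mathsf{same}]_2\wedge P_\sigma&\Rightarrow P'_\sigma&&\text{for each state }\sigma,\\ [R]_1\wedge[S]_2\wedge P'_{\sigma'}&\Rightarrow P_\sigma&&\text{for each rule }(\sigma,R,S,\sigma').\end{aligned} \tag{9}$$

(i) Monotonicity and the first two clauses of (8) are immediate. For the third, $B\wedge E$ gives $y_1>y_2/2$, and $\neg B'\wedge\neg E'$ gives $z_1\le z_2/2$. Moreover, $R$ is closed under adding $(1,1)$. The mirror images are checked in the same way.

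Suppose that $(a,a')$ witnesses $R_c^+$ and $(\bar a,\bar a')$ witnesses $R_c^-$. Then $\bar a\le a$ and $a'\le\bar a'$. Since $a'-a$ is constant on $R$, the two pairs coincide. Thus $[R]_c$ means exactly that $(y_c,z_c)\in I_a\times I_{a'}$ for some $(a,a')\in R$, and (9) follows.

(ii) We have
$$\omega=\sum_{(a_1,a_2)\in H_{\sigma_0}}2^{-a_1-a_2-6}\le1.$$
Suppose that $\omega$ were computable. Given $(a_1,a_2)$, enumerate $H_{\sigma_0}$ until the remainder of the sum is certified to be less than $2^{-a_1-a_2-6}$. The pair belongs to $H_{\sigma_0}$ if and only if it has appeared by then. This contradicts undecidability. (The argument goes back to Specker 1949.)

(iii) Let $F$ be a solution. By (7), each test of $y$ is a.e. the indicator of $\{\ell\cdot y>t\}$ for some threshold $t$ in the range of $\ell\cdot y$ on $U$. The same holds for the tests of $z$. Let $\delta$ be the largest distance between one of the twelve thresholds and its intended value.

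Each $\ell\cdot y$ has bounded range, and its density is bounded below near the intended threshold. So we can fix $\Lambda$, independently of $F$, such that the second term of the cost is at least $100\delta$. If $\delta>1/100$ we are done. Assume that $\delta\le1/100$.

Let $\alpha,\beta,\gamma$ be the thresholds of $A,B,E$. Move the origin of $y$ to
$$(\alpha+\beta+\gamma,\ 2\alpha+\beta+\gamma,\ \alpha+\gamma),$$
and move the origin of $z$ in the same way, using its own thresholds. In the new coordinates, $A,B,E,A',B',E'$ have threshold exactly $0$. The thresholds of $G_d$ and $G_d'$ are within $4\delta$ of $2^{-d}$. Both copies of $U$ still contain a neighborhood of $[0,1]^3$. Put
$$l_a:=(1+16\delta)2^{-a-1},\qquad r_a:=(1-16\delta)2^{-a}.$$

We claim that for every $(a,a')\in R$ and $c\in\{1,2\}$,
$$R_c^+=1\quad\text{wherever }y_c>l_a\text{ and }z_c<r_{a'}. \tag{10}$$
Fix such a point $(y,z)$. It suffices to find a nonempty open set of points $(\tilde y,\tilde z)$, with $\tilde y_c<y_c$ and $\tilde z_c>z_c$, on which the premises of a clause concluding $R_c^+$ hold a.e. Then $R_c^+=1$ at one of these points, and (7) carries this to $(y,z)$. We proceed by induction.

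- For the least pair $(d,d')$ and $c=1$, use the first clause of (8). Take $l_d<\tilde y_1<y_1$ and $z_1<\tilde z_1<r_{d'}$. The premises hold because $d,d'\le1$.
- To pass from $c=1$ to $c=2$, use the second clause. Take $l_a<\tilde y_1<\tilde y_2<y_2$ and $z_2<\tilde z_2<\tilde z_1<r_{a'}$.
- To pass from $(a,a')$ with $c=2$ to $(a+1,a'+1)$ with $c=1$, use the third clause. Take
$$l_a/2<\tilde y_2/2<\tilde y_3<\tilde y_1<y_1,\qquad z_1<\tilde z_1<\tilde z_3<\tilde z_2/2<r_{a'}/2 .$$

This proves (10). Together with its mirror image, it shows that $[R]_c$ holds whenever $y_c\in(l_a,r_a)$ and $z_c\in(l_{a'},r_{a'})$ with $(a,a')\in R$.

Now apply (9), by induction on the number of steps needed to halt. Recall that $P_\sigma$ depends a.e. only on $y$, and $P'_\sigma$ only on $z$. For every $(a_1,a_2)\in H_\sigma$ we obtain $P_\sigma=1$ a.e. on
$$\{y:\ y_1\in(l_{a_1},r_{a_1}),\ y_2\in(l_{a_2},r_{a_2})\},$$
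and $P'_\sigma=1$ a.e. on the corresponding set of $z$. The intervals $(l_a,r_a)$ are disjoint and have lengths $(1-48\delta)|I_a|>0$. Therefore
$$\operatorname{cost}(F)\ge(1-48\delta)^2\omega+100\delta\ge\omega.\qquad∎$$

**Proof of Theorem 1.** (i) Take the system of Proposition 4, and put $m:=|J|$. The report of agent 1 will select a variable, and that of agent 2 a clause. Agents 3 and 4 will supply $y$ and $z$.

*The allocations.* Agent 1 has one good, a *ticket*, for each triple $(j,C,\beta)\in J\times\mathcal C\times\{0,1\}$. Agent 2 has two goods, with values $(v,w)$. Agents 3 and 4 each have three ordinary goods, and one further good for each *label* in $\{0\}\cup(J\times\mathcal C)$. We write their valuations as $(y,\lambda)$ and $(z,\lambda')$, where $y,z$ are the values of the ordinary goods.

For each ticket $(j,C,\beta)$, the set $\Gamma$ contains two allocations. In both, agent 1 gets just that ticket.

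- The *regular* allocation has label $(j,C)$ and *bit* $\beta$. Agent 2 gets the bundle $(0,\beta)$. Agent 3 gets the label good $(j,C)$, together with the ordinary goods on which $\ell_j$ equals $1$ if $\beta=1$, and those on which it equals $-1$ if $\beta=0$. Agent 4 is treated likewise, using $\ell'_j$.
- The *default* allocation has label $0$ and bit $0$. Agent 2 gets $(1,0)$, and agents 3 and 4 each get only the label good $0$.

*The valuations.* Order the variables of each clause cyclically. Define a valuation $\hat x^j$ of agent 1 by
$$\hat x^j(i,C,\beta):=\begin{cases}0&\text{if }i=j,\\ 1&\text{if }i\text{ is the successor of }j\text{ in }C\text{ and }\beta\text{ falsifies the literal of }i,\\ -2m&\text{otherwise.}\end{cases}$$
Let $X_j$ be the closed cube of sup-norm radius $1/4$ about $\hat x^j$. These cubes are disjoint.

Partition $[0,1]$ into equal intervals $V_C$, one for each clause, and fix a clause $C_0$. Let $W:=[-2,2]^{k_3}$, and put $W_l:=W+21e_l$ for each label $l$.

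We use the domains $[-2m-1,2]^{k_1}$ for agent 1, $[0,1]^2$ for agent 2, and $[-2,23]^{k_3}$ for each of agents 3 and 4. Rescaling them to unit cubes does not affect implementability.

*The objective.* With uniformly distributed valuations, define
$$\begin{aligned}\operatorname{loss}(q):={}&\Lambda\sum_{j,C}\ \sum_{l\ne(j,C)}\mathbb P\big[\text{label}=l\ \big|\ x_1\in X_j,\ v\in V_C,\ x_3,x_4\in W_l\big]\\ &+\Lambda\sum_{j\in J_0}\mathbb P\big[\text{bit}\ne F_j^*(y,z)\ \big|\ x_1\in X_j,\ v\in V_{C_0},\ x_3,x_4\in W\big]\\ &+\mathbb P\big[\text{bit}=1\ \big|\ x_1\in X_{j_0},\ v\in V_{C_0},\ x_3,x_4\in W\big].\end{aligned}$$
The bit and the indicators of the labels are coordinates of the allocation. So, after rescaling, $\operatorname{loss}(q)$ is a rational constant minus $\int\psi\cdot q$, for a step function $\psi$. It suffices to show that the least loss of an implementable Borel $q$ is $\omega$.

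*The loss $\omega$ is attained.* We define $q^*$ on all of $\mathbb R^K$. Let $C$ be the clause with $v\in V_C$, or $C_0$ if there is none, and put $\beta_j:=F^*_j(y,z)$. Agent 1 is offered the $m$ tickets $t_j:=(j,C,\beta_j)$.

To price them, give each arc $j\to i$, for $i\ne j$, the length $\min_{x\in X_j}(x(t_j)-x(t_i))$. This length is $-3/2$ if $\hat x^j(t_i)=1$, and $2m-1/2$ otherwise. Some literal of $C$ is true, so the negative arcs form a proper subset of the cycle of $C$. Every simple cycle therefore has length at least $2m-\frac12-\frac32(m-1)>0$. By shortest paths, there are prices at which every $x_1\in X_j$ finds $t_j$ optimal. Fix such prices for each $(C,(\beta_j))$.

If $x_1\in X_j$, use the regular allocation with ticket $t_j$. If $x_1$ lies in no $X_j$, he takes a best ticket from the same menu, with ties broken in a fixed order, and we use its default allocation. (Letting new valuations keep the menu while the other agents get a fixed bundle is the device of Lundy and Fu 2020.)

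Agent 1 always gets a best entry of his menu. Agent 2 cannot affect his own bundle. Agent 3 cannot affect the label. For $x_1\in X_j$ he gets one of two bundles that differ by $\ell_j$, and by (7) a threshold price supports the choice between them. The same holds for agent 4. Thus $q^*$ is implementable, and its loss is $\operatorname{cost}(F^*)=\omega$.

*No smaller loss is possible.* Let $q$ be implementable and Borel. Draw independently and uniformly a valuation $x^j\in X_j$ for each $j$, a number $v^C\in V_C$ for each $C$, a number $w\in[0,1]$, and label values $\lambda,\lambda'$ with coordinates in $[-2,2]$. Call all of these together the *sample*.

In each term of the loss substitute $x_1=x^j$ and $x_2=(v^C,w)$, for the $j$ and $C$ of that term. In the last two lines substitute also $\lambda$ and $\lambda'$. The resulting *conditional loss* has expectation $\operatorname{loss}(q)$. We show that it is at least $\omega$ for a.e. sample.

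Suppose first that for some $j,C$ and some $x_3,x_4\in W$, the label at $(x^j,(v^C,w),x_3,x_4)$ is $l\ne(j,C)$. Replace $x_3$ with any $\tilde x_3\in W_l$. If the label changed, agent 3 would lose good $l$, and at most four other coordinates of his bundle would change. The left side of (1) would then be at most $-21+5\cdot4<0$. So the label remains $l$. The same argument lets us move $x_4$ anywhere in $W_l$. One probability in the first line thus equals $1$, and the conditional loss is at least $\Lambda\ge\omega$.

We may therefore assume that the label is $(j,C)$ at all these profiles. For $(y,z)\in U\times U$, let $F_j^C(y,z)$ be the bit at
$$\big(x^j,\ (v^C,w),\ (y,\lambda),\ (z,\lambda')\big).$$
Each remaining incentive constraint now supplies one property.

*Agents 3 and 4.* By (1), each $F_j^C$ satisfies (7).

*Agent 1.* The family $(F_j^C)_j$ satisfies the clause $C$ at every $(y,z)$. Otherwise, for each variable $j$ of $C$, the valuation $x^j$ values its own ticket at most $1/4$ and the ticket of its successor at least $3/4$. Adding the IC inequalities around the cycle cancels the payments and gives a contradiction.

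*Agent 2.* Fix $j,C,y,z$ and the whole sample except $w$. Call $w$ *exceptional* if the reports $(v^C,w)$ and $(v^{C_0},w)$ lead to regular allocations with different bits. If $w<\tilde w$ were both exceptional, then some report with $w$ would get the bundle $(0,1)$, while some report with $\tilde w$ would get $(0,0)$. This contradicts (1). So at most one $w$ is exceptional. By Fubini's theorem, outside a null set of samples we have $F_j^C=F_j^{C_0}$ a.e. on $U\times U$, for all $j$ and $C$.

It follows that $(F_j^{C_0})_j$ is a solution. The last two lines of the conditional loss are exactly its cost, which is at least $\omega$ by Proposition 4. This proves (i).

(ii) After rescaling, write the loss in (i) as $\int_T\varphi(x,q(x))\,dx$, where each $\varphi(\cdot,g)$ is a nonnegative step function. Put $\Phi:=\sum_{g\in\Gamma}\int_T\varphi(x,g)\,dx$, a positive rational number.

Add a fifth agent who has one good for each $g\in\Gamma$. An allocation in $\Gamma'$ gives some $g\in\Gamma$ to the first four agents. It gives the fifth agent any bundle that contains good $g$.

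For a small rational $\eta>0$, draw $(x,g)$ with density $\varphi(x,g)/\Phi$. The first four agents have valuations $\eta x$. The fifth values good $g$ uniformly in $[1-\eta,1]$ and every other good uniformly in $[0,\eta]$, independently. Mix this distribution with the uniform one, giving the latter weight $\eta$. The result is a positive step density $f_\eta$, computable from $\eta$. Payments are bounded, so the mixing changes any revenue by $O(\eta)$, and we ignore it below.

Take any mechanism. Let $q(x)$ be the allocation of the first four agents at the profile $(\eta x,0)$. This function is implementable, so the event $g=q(x)$ has probability $\operatorname{loss}(q)/\Phi\ge\omega/\Phi$. On that event, the fifth agent can get good $g$ free by reporting $0$, and so he pays $O(\eta)$. Otherwise he pays at most $1+O(\eta)$. The other agents pay $O(\eta)$. The revenue is therefore at most $1-\omega/\Phi+O(\eta)$.

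Conversely, when the first four agents report $\tilde x$, give them $q^*(\tilde x/\eta)$. This is implementable because $q^*$ is implementable on all of $\mathbb R^K$, and their payments are nonnegative. Give the fifth agent the corresponding good free, and offer him every other good at price $1-\eta$. This mechanism earns at least $1-\omega/\Phi-O(\eta)$. Hence
$$\big|\operatorname{Rev}(\Gamma',f_\eta)-(1-\omega/\Phi)\big|=O(\eta),$$
and an algorithm as in (ii) would compute $\omega$. ∎

**Remarks.** *(a)* A lottery over deterministic mechanisms does no better than the best of them. So Theorem 1 holds also for universally truthful mechanisms. Theorem 2 needs incentive compatibility to be required only in expectation.

*(b)* Storing a counter as a power of $1/2$ is familiar from undecidability proofs for hybrid automata (Henzinger, Kopke, Puri, and Varaiya 1998). Forcing an infinite dyadic structure with finitely many constraints is familiar from graph limits (Cooper, Král', and Martins 2018). Here the constraints are supplied by incentives, and they cannot be evaded on a small set of profiles.

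*(c)* The sets $\Gamma$ and $\Gamma'$ are not downward closed, and the values in Theorem 1 (ii) are correlated. We do not know whether uncomputability persists with free disposal, with two or three agents, or for revenue from independent agents. We give no bound on $M$ and $\kappa$ in terms of the description of $\Gamma$.

## A Appendix

### A.1 Correcting an Approximate Solution

The next proposition is a standard consequence of the Ehrenpreis–Malgrange–Palamodov theory. We derive it in the form that we need. All norms are taken on $T$.

**Proposition 5.** *Let $P$ be a matrix of linear differential operators with constant real coefficients. There are $N$ and $M_0$ such that for every smooth vector function $u$ on $T$ there is a smooth $v$ on $T$ with $Pv=Pu$ and $\|v\|_{C^2}\le M_0\|Pu\|_{C^N}$.*

**Proof.** We use two results from Hörmander (1990, Section 7.6).

(a) For smooth $h$ on $\mathbb R^K$, the equation $Pu=h$ has a smooth solution if and only if $Qh=0$ for every row $Q$ of constant-coefficient operators with $QP=0$.

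(b) For every polynomial matrix $S$ there is $N_0$ with the following property. Let $\phi$ be plurisubharmonic on $\mathbb C^K$, with $|\phi(\zeta)-\phi(\zeta')|$ bounded for $|\zeta-\zeta'|\le1$. If $h$ is entire and $\int|Sh|^2e^{-\phi}<\infty$, then $Sh=S\tilde h$ for an entire $\tilde h$ with $\int|\tilde h|^2e^{-\phi}(1+|\zeta|^2)^{-N_0}<\infty$.

Let $\mathcal E'$ denote the compactly supported vector distributions. Let $\mathcal E'(T)$ denote those supported in $T$; this is the dual of $C^\infty(T)$.

By (a), $P$ has closed range on $C^\infty(\mathbb R^K)$. By the closed range theorem for Fréchet spaces, $P^t\mathcal E'$ is weak-* closed.

Suppose that $\nu\in\mathcal E'$ and that $P^t\nu$ is supported in $T$. Apply (b) to the Fourier–Laplace transform of $\nu$, with $S$ the symbol of $P^t$ and
$$\phi(\zeta)=2\max_{x\in T}\,x\cdot\operatorname{Im}\zeta+p\log(1+|\zeta|^2)$$
for a large $p$. The mean value inequality turns the resulting $L^2$ bound into a pointwise bound. The Paley–Wiener–Schwartz theorem then gives $\tilde\nu\in\mathcal E'(T)$ with $P^t\tilde\nu=P^t\nu$.

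Thus $P^t\mathcal E'(T)=\mathcal E'(T)\cap P^t\mathcal E'$, which is weak-* closed. Hence $P$ has closed range on $C^\infty(T)$, and the open mapping theorem gives the estimate. We may take $v$ real because $P$ is real. ∎

### A.2 Proof of Theorem 2

Constants in $O(\cdot)$ now depend on $\Gamma$ and $(k_i)$, but not on $L$ or $\mu_0$. Let $V$ be the linear space parallel to the affine hull of $\Gamma$, and let $\Pi$ be the orthogonal projection onto $V$. Fix $g^0$ in the relative interior of $\Gamma$.

Apply Proposition 5 to $Pu:=(I-\Pi)\nabla u$, and put
$$\kappa:=\frac1{2(N+K+2)}.$$
For bounded $L$, a constant mechanism satisfies (i) if $M$ is large. So we may assume that $\theta$ is small.

*Averaging.* Let $u$ be the keep-the-menu payoffs of Section 3. Put
$$\bar u:=\frac{\mathcal A_\theta u}{1-\theta},\qquad\bar q:=\mathcal A_\theta(q_0\circ r).$$
Both are smooth. Each $\bar u_i$ is convex in $x_i$, and $\bar q\in\Gamma$ by convexity. Moreover $\nabla\bar u=\mathcal A_\theta\nabla u$. The derivatives of order at most $N$ of the kernel of $\mathcal A_\theta$ are $O(\theta^{-K-N})$. So (5) gives
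$$\|\nabla\bar u-\bar q\|_{C^N}=O(\theta^{-K-N}L^{-1/2})=O(\theta^2).$$

*Restoring the equations.* Put $u_i^0(x):=g_i^0\cdot x_i$. Since $\bar q-g^0\in V$, we have $P(\bar u-u^0)=(I-\Pi)(\nabla\bar u-\bar q)$. Proposition 5 gives $v$ with $Pv=P(\bar u-u^0)$ and $\|v\|_{C^2}=O(\theta^2)$.

The function $\hat u:=\bar u-v$ then satisfies
$$\nabla\hat u-\bar q\in V,\qquad\|\nabla\hat u-\bar q\|_\infty=O(\theta^2).$$
The Hessian of $\hat u_i$ in $x_i$ is at least $-O(\theta^2)I$.

*Restoring the inequalities.* We mix in a little of a strictly incentive-compatible mechanism, an idea used for example by Nissim, Smorodinsky, and Tennenholtz (2012). Put
$$w_i(x):=g_i^0\cdot x_i+\tfrac c2|\Pi x|^2 ,$$
so that $\nabla w=g^0+c\,\Pi x$. Choose $c>0$ so small that $\nabla w(x)+\xi\in\Gamma$ for all $x\in T$ and all $\xi\in V$ with $|\xi|\le c$. Let
$$b:=(1-\theta)\hat u+\theta w .$$
For small $\theta$,
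$$\nabla b=(1-\theta)\bar q+\theta\Big(\nabla w+\frac{1-\theta}{\theta}(\nabla\hat u-\bar q)\Big)\in\Gamma .$$

To check convexity, let $V_i^0$ be the space of directions in agent $i$'s coordinates that are orthogonal to $V$. For $\xi\in V_i^0$, both $\xi\cdot\nabla_{x_i}\hat u_i$ and $\xi\cdot\nabla_{x_i}w_i$ equal the constant $\xi\cdot g_i^0$. So both Hessians annihilate $V_i^0$. On the orthogonal complement of $V_i^0$ in $\mathbb R^{k_i}$, the Hessian of $w_i$ is a fixed positive definite form. Multiplied by $\theta$, it outweighs the error $O(\theta^2)$. Thus $b_i$ is convex in $x_i$, and (2) defines a smooth mechanism $\mu=(q,s)$.

*Comparing the mechanisms.* We have $q=\bar q+O(\theta)$ and $b=\bar u+O(\theta)$. Also $\bar u_i(0,x_{-i})=O(\theta)$, since $u_i$ is Lipschitz in $x_i$ and vanishes at $x_i=0$. Averaging (4) gives
$$\mathcal A_\theta(s_{0,i}\circ r)(x)=\bar q_i(x)\cdot x_i-\bar u_i(x)+O(\theta)=s_i(x)+O(\theta).$$
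This proves (i).

Applying (i) to an optimal grid mechanism and using (6) gives $\operatorname{Val}\ge\operatorname{Val}_L-O([\psi]\theta)$. The reverse bound is (3). This proves (ii). ∎
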